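# Minimax-Optimal Algorithm for Non-Stationary Kernelized Bandits with Unknown Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernelized bandits whose reward function drifts over $T$ steps, with total sup-norm variation at most $V_T$. The best known regret guarantees exceed the lower bounds by logarithmic factors, and for Matérn kernels they need $V_T$ as an input. We remove both restrictions. An algorithm that is given neither $V_T$ nor $T$ attains the minimax expected regret up to a constant factor, for the squared exponential kernel and for every Matérn kernel. For Matérn kernels we also determine the minimax $(1-\delta)$-quantile of the regret up to a constant factor, jointly in $T$, $V_T$, the number of changes and $\delta$. The confidence level affects only the stationary term of this rate. The proofs combine an elimination algorithm that avoids union bounds with a random walk over accuracy levels that replaces restarts.

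## 1 Introduction

In the kernelized bandit (KB) problem (Srinivas et al., 2010), a learner maximizes an unknown element of a reproducing kernel Hilbert space (RKHS) from noisy evaluations. In the non-stationary version (Bogunovic et al., 2016; Zhou and Shroff, 2021), this function changes over time. Iwazaki and Takeno (2024) identified the polynomial order of the minimax regret under a variation budget $V_T$ for the squared exponential (SE) and Matérn kernels. They proved lower bounds and nearly matched them with restarted phased elimination (R-PERP).

Their results leave two questions.

1. R-PERP is tuned with $V_T$. The ADA-OPKB algorithm of Hong et al. (2023) needs no such input, but is polynomially suboptimal for Matérn kernels. What is the cost of not knowing $V_T$?
2. Even for known $V_T$, the upper and lower bounds differ by logarithmic factors. For the SE kernel these factors carry all the dependence of the rate on the dimension. What is the exact rate?

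**Table 1.** Regret for $1\le V_T\le T^{c}$ with fixed $c<1$. Here $P_{\rm SE}=V_T^{1/3}T^{2/3}$ and $P_{\rm Mat}=V_T^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}$. The logarithms for R-PERP are those in the proof of Iwazaki and Takeno.

| | SE | Matérn | Needs $V_T$ |
|---|---|---|---|
| ADA-OPKB | $\tilde O(P_{\rm SE})$ | $\tilde O(V_T^{1/3}T^{\frac{4\nu+3d}{6\nu+3d}})$ | no |
| R-PERP | $O(P_{\rm SE}(\ln T)^{\frac{d+2}3}\ln\ln T)$ | $O(P_{\rm Mat}(\ln T)^{\frac{4\nu+d}{6\nu+2d}}\ln\ln T)$ | yes |
| Earlier lower bounds | $\Omega(P_{\rm SE}(\ln T)^{d/6})$ | $\Omega(P_{\rm Mat})$ | |
| This paper | $\Theta(P_{\rm SE}(\ln T/\ln\ln T)^{d/3})$ | $\Theta(P_{\rm Mat})$ | no |

We answer both questions.

- We determine the minimax expected regret up to constants for all $T\ge1$ and $V_T\ge0$, for the SE kernel and all Matérn kernels (Theorems 1 and 4).
- We attain it without knowing $V_T$ or $T$. Adaptation therefore costs at most a constant factor.
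- For Matérn kernels, the algorithm also adapts optimally to the number of changes. Given $T$ and $\delta$, it attains the optimal high-probability regret, in which the drift term carries no factor depending on $\delta$.

**Limitations.** The constants are large, and we make no claim about empirical performance. On a finite domain the algorithm runs in polynomial time, but we do not match the per-step cost of R-PERP. For the SE kernel, the stationary term of our high-probability bound has an arbitrarily small polynomial loss. The bound in expectation has no such loss.

### 1.1 Related Works

Stationary lower bounds go back to Scarlett et al. (2017), and Cai and Scarlett (2021) added the dependence on $\delta$. The SE lower bound was raised to $\sqrt{T(\ln T/\ln\ln T)^d}$ by Iwazaki (2026a) on the sphere and by Ma and Scarlett (2026) on the cube. The upper bounds of Ma and Scarlett match for Matérn kernels with $\nu<2$. They leave a factor $\sqrt{\ln T}$ for $\nu\ge2$ and for the SE kernel.

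The closest work is Iwazaki and Takeno (2024). Cai and Scarlett (2025) independently obtained the Matérn lower bound for variation, and also gave one for the number of changes. Dorn et al. (2026) study the time-varying rate on manifolds. The adversarial KB algorithms of Iwazaki (2026b) and Zhang et al. (2026) can be restarted, but the restart period then depends on $V_T$ and logarithmic factors remain.

Randomly scheduled exploration at several time scales is due to Auer et al. (2019) and Chen et al. (2019). Wei and Luo (2021) turned it into a reduction, and Nguyen et al. (2025) obtain adaptive rates for Lipschitz bandits. These guarantees all lose logarithmic factors. We use the nested schedule of Wei and Luo with different tests, and we replace restarts by backtracking in the spirit of noisy search (Feige et al., 1994).

Our base algorithm builds on phased elimination (Li and Scarlett, 2022). Querying a batch in random order, so as to estimate its average reward function, is the idea of Iwazaki and Takeno. Removing a logarithm by successive halving comes from Feige et al. (1994) and Even-Dar et al. (2006). Eliminating against a separately selected reference arm comes from Karnin et al. (2013). Zhang and Kileel (2023) bound covering numbers of polynomial images. We need a bound free of the ambient dimension, which we derive from classical volume estimates for complex varieties.

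## 2 Preliminaries

**Problem Setting.** Let $\mathcal X\subset[0,1]^d$ be compact. The functions $f_1,f_2,\dots$ on $\mathcal X$ are fixed in advance. At step $t$ the learner picks $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)+\xi_t$. With $v_t=\max_{\mathcal X}f_t$, the regret is
$$R_T=\sum_{t=1}^T\big(v_t-f_t(x_t)\big).$$
For an interval $I$ of steps, write $V(I)=\sum_{t:\,t,t+1\in I}\|f_{t+1}-f_t\|_\infty$.

**Assumption 1 (Noise).** The $\xi_t$ are $\rho$-sub-Gaussian, mutually independent, and independent of the learner's randomization.

**Assumption 2 (Reward functions).** Each $f_t$ has norm at most $B$ in the RKHS of $k(x,x')=\int\cos(\omega\cdot(x-x'))\,\mathsf P_k(d\omega)$. For the SE kernel, $\mathsf P_k=\mathcal N(0,\ell^{-2}I)$. For the Matérn kernel with $\nu>0$, $\mathsf P_k$ is the probability measure with density proportional to $(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$.

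**Assumption 3 (Non-stationarity).** $V([1,T])\le V_T$, and $f_{t+1}\ne f_t$ for at most $L_T$ values of $t<T$. We allow $L_T=\infty$, and always take $L_T=\infty$ for the SE kernel.

The learner knows $k$, $B$ and $\rho$. Constants $C,c>0$, and those implicit in $\asymp$, depend only on $d,\ell,\nu,B,\rho$ unless stated otherwise. In the upper bounds we divide the observations by $\max\{B,\rho\}$, so that we may take $B=\rho=1$ and $|f_t|\le1$.

**Gaussian Process Model.** Regard $\mathcal H=L^2(\mathsf P_k;\mathbb C)$ as a real Hilbert space, and let $\phi(x)\in\mathcal H$ be the function $\omega\mapsto e^{i\omega\cdot x}$. Every RKHS function has the form $f=\langle w,\phi(\cdot)\rangle$ with $\|w\|=\|f\|_k$. For a finite multiset $S\subset\mathcal X$, put
$$\Sigma_S=I+\sum_{x\in S}\phi(x)\otimes\phi(x),\qquad \|w\|_S^2=\langle w,\Sigma_S^{-1}w\rangle .$$
Then $\sigma_S(x)=\|\phi(x)\|_S$ is the Gaussian process posterior standard deviation with unit noise variance. Given observations $y_i$ at the points $x_i$ of $S$, the posterior mean is $\mu(x)=\langle\phi(x),\Sigma_S^{-1}\sum_i y_i\phi(x_i)\rangle$. We also use the metric $d_S(x,x')=\|\phi(x)-\phi(x')\|_S$.

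**Rates.** Let $\Lambda(u)=\ln(u+e^e)/\ln\ln(u+e^e)$. For $\varepsilon\in(0,1]$, define
$$D(\varepsilon)=\Lambda(1/\varepsilon)^d\ \ \text{(SE)},\qquad D(\varepsilon)=\varepsilon^{-d/\nu}\ \ \text{(Matérn)}.$$
The function $D$ is non-increasing and at least $1$, and $D(\varepsilon/2)\le\kappa D(\varepsilon)$ for a constant $\kappa$. Our rates are
$$\Psi_{\rm SE}=\min\Big\{T,\ \sqrt{T\Lambda(T)^d}+V_T^{1/3}T^{2/3}\Lambda(T/V_T)^{d/3}\Big\},$$
where the last term is $0$ if $V_T=0$, and
$$\Psi_{\rm Mat}(\lambda)=\min\Big\{T,\ \lambda^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+\min\big\{V_T^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}},\,L_T^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\big\}\Big\}.$$

The proofs use an implicit form of these rates. For $p\in\{2,3\}$, let $\bar\varepsilon_p(w)$ be the largest $\varepsilon\in(0,1]$ with $\varepsilon^pT\le wD(\varepsilon)$, and let $\bar\varepsilon_p(0)=0$. Put
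$$\varepsilon^*(\lambda)=\max\big\{\bar\varepsilon_2(\lambda),\ \min\{\bar\varepsilon_3(V_T),\bar\varepsilon_2(L_T)\}\big\}.$$
Then, for the respective kernels,
$$T\varepsilon^*(1)\asymp\Psi_{\rm SE},\qquad T\varepsilon^*(\lambda)\asymp\Psi_{\rm Mat}(\lambda).\tag{1}$$

The Matérn case is immediate. For the SE case, $\bar\varepsilon_p(w)=1$ when $w>T$. Otherwise let $u=T/w\ge1$ and $\varepsilon=\bar\varepsilon_p(w)$. Since $D\ge1$, we have $\varepsilon\ge u^{-1/p}$, and hence $\varepsilon^p\le\Lambda(u)^d/u$. This gives $1/\varepsilon\ge cu^{1/(2p)}$, so $\Lambda(1/\varepsilon)\asymp\Lambda(u)$. Either $\varepsilon=1$ or $\varepsilon^pu=D(\varepsilon)$, and in both cases $\varepsilon\asymp(\Lambda(u)^d/u)^{1/p}$.

## 3 Lower Bound for Non-Stationary Kernelized Bandits

Call a reward sequence *admissible* if it satisfies Assumptions 2 and 3.

**Theorem 1 (Lower bound).** Let $\mathcal X=[0,1]^d$ and $\xi_t\sim\mathcal N(0,\rho^2)$. Fix $T\ge1$, $V_T\ge0$, $L_T$, and any algorithm, which may know these values.

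- For the SE kernel, some admissible sequence has $\mathbb E R_T\ge c\Psi_{\rm SE}$.
- For the Matérn kernel, some admissible sequence has $\mathbb ER_T\ge c\Psi_{\rm Mat}(1)$. For every $\delta\in(0,1/8]$, some admissible sequence has $\mathbb P\big(R_T\ge c\Psi_{\rm Mat}(\ln\frac1\delta)\big)>\delta$.

Appendix A contains the proof.

**Proof Sketch.** As in Besbes et al. (2014) and Iwazaki and Takeno (2024), we concatenate independent hard stationary problems. Each hides a peak of height about $\varepsilon$ in one of about $D(\varepsilon)$ places, and lasts $D(\varepsilon)/\varepsilon^2$ steps. The next lemma supplies the peaks.

**Lemma 2.** There is a constant $C_g\ge1$ with the following property. For each $\varepsilon\in(0,1]$ there are $M\ge\max\{4C_g,cD(\varepsilon)\}$ functions $g_i\ge0$ on $[0,1]^d$ with
$$\max g_i\ge1,\qquad \textstyle\sum_ig_i\le C_g,\qquad \|g_i\|_k\le C/\varepsilon .$$
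For the Matérn kernel, $C_g=1$ and the supports are disjoint.

**Comparison with Existing Lower Bounds.** The Matérn part combines bounds known separately (Cai and Scarlett, 2021, 2025; Iwazaki and Takeno, 2024). The SE part is the non-stationary counterpart of the bounds of Iwazaki (2026a) and Ma and Scarlett (2026). Our main contribution is to show that Theorem 1 is attained, without knowledge of the drift.

## 4 Phased Elimination with Knockouts

Let $\varepsilon_m=4^{-m}$. We construct an algorithm PEK($m$) that runs for about $D(\varepsilon_m)/\varepsilon_m^2$ steps and has average regret of order $\varepsilon_m$ plus the drift.

**Algorithm Construction.** There are three subroutines.

- **Design**$(A,s)$ is an exchange procedure (cf. Fedorov, 1972). Start from $S=\emptyset$. While possible, add a point $x\in A$ with $\sigma_S(x)>s$, or remove one copy of a point $x\in S$ with $\sigma_S(x)<s/2$. Return $S$.
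- **Estimate**$(S)$ queries the elements of $S$ in uniformly random order. It returns the posterior mean based on these observations only.
- **Knockout**$(A,s)$ lists each point of $A$ once or twice, so that the length of the list is a power of two. In stage $i=0,1,\dots$, every entry is queried $\lceil(3/2)^is^{-2}\rceil$ times. Neighbouring entries are paired, and the one with the larger sample mean in this stage advances. When one entry is left, it is returned.

Let $G=\lceil64^d\kappa\rceil$. PEK(0) plays an arbitrary point.

> **Algorithm 1: PEK($m$), for $m\ge1$.**
> Set $\varepsilon=\varepsilon_m$ and $K=\lceil D(\varepsilon)\rceil$. Let $A_{m-1}$ be a maximal $\varepsilon$-separated subset of $\mathcal X$ in the metric $d_\emptyset$.
> For phases $j=m-1,\dots,0$, with $s_j=4^j\varepsilon$, $u_j=2^{-j}\varepsilon$ and $\Delta_j=8^j\varepsilon$:
> 1. Let $S=\mathrm{Design}(A_j,s_j)$ and $\mu=\mathrm{Estimate}(S)$. Let $A'$ consist of the $\min\{K,|A_j|\}$ points of $A_j$ with the largest values of $\mu$.
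> 2. Let $z_j=\mathrm{Knockout}(A',s_j)$.
> 3. Cluster $A_j$ by the nearest point of a maximal $u_j$-separated subset, in the metric $d_S$. Cut each cluster into *groups* of $2G$ points, the last one possibly smaller.
> 4. Let $\mu'=\mathrm{Estimate}(S)$, with new queries. The *winner* of a group is its maximizer of $\mu'$. Let $A_{j-1}$ consist of the winners $x$ with $\mu'(x)\ge\mu'(z_j)-2\Delta_j$.
>
> After phase $0$, play $z_0$.

By Lemmas 7 and 9, the phases use at most $C_*16^mD(\varepsilon_m)$ steps, for a constant $C_*\ge1$. Let $H_m$ be $16^m$ times the least power of two that is at least $C_*D(\varepsilon_m)$, and let $b_m=\varepsilon_mH_m$. For a constant $Q$,
$$H_m\asymp D(\varepsilon_m)/\varepsilon_m^2,\qquad H_{m+1}/H_m\in[16,Q]\cap\mathbb N,\qquad b_{m+1}\ge4b_m,\qquad b_m\ge\sqrt{H_m}.\tag{2}$$

**Theorem 3 (Regret of PEK).** Run PEK($m$) on any fixed set of at most $H_m$ steps of an interval $I$. Under Assumptions 1 and 2, its expected regret on these steps is at most $C_0H_m(\varepsilon_m+V(I))$, for a constant $C_0$.

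**Proof Sketch.** A packing bound shows that step 3 keeps $|A_j|$ of order $KG^j$. The threshold $\Delta_j$ is about $2^j$ standard deviations, so few candidates are misjudged on average. We do not need all of them to be judged correctly, because the design queries no point more than $4/s_j^2$ times. Comparing with $z_j$ avoids the upward bias of the largest estimate. Appendix B gives the details.

## 5 Level Walk for Unknown Variation

**Algorithm Construction.** The algorithm proceeds in blocks. Its state is a level $n$ and a target $g$, which estimates the current optimal value. A block mostly runs PEK($n$), and is interrupted at random by shorter runs of PEK. It ends early if the observations contradict the target.

Fix $0<\alpha\le1/(2+2\log_4Q)$. For the Matérn kernel, require also $2\alpha\le d/\nu$. Put
$$\beta=\alpha/2,\qquad q=2/\beta,\qquad p_j=4^{-(1+\beta)j}.$$
The constant $\theta$ is specified in (6). The only further parameter is a level cap $N\le\infty$.

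> **Algorithm 2: Level walk with PEK (LW-PEK).**
> Start with $n=0$ and $g=0$, and repeat the following block.
> 1. For each $m\le n$, cut the next $H_n$ steps into consecutive *level-$m$ windows* of length $H_m$. When a window starts, make it *active* independently with probability $p_{n-m}$. An active level-$m$ window receives a new copy of PEK($m$).
> 2. Each step is played by the copy belonging to the shortest active window that contains it.
> 3. When an active window $I$ of level $m<n$ ends, let $Y_I$ be the mean of all observations in $I$. Its *score* is $\big((Y_I-g)/\varepsilon_m-2\theta\big)_+^q$.
> 4. If $n\ge1$, raise an *alarm* and end the block as soon as one of the following holds:
>    - (A1) the sum of $g-y_t$ over the block so far exceeds $3\theta b_n$;
>    - (A2) for some $m<n$, the level-$m$ scores in this block sum to more than $\theta J_m$, where $J_m=p_{n-m}H_n/H_m$.
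> 5. After an alarm, set $n\leftarrow n-1$ and keep $g$. After $H_n$ steps without an alarm, set $n\leftarrow\min\{n+1,N\}$, and let $g$ be the mean observation of the block, clipped to $[-1,1]$.

### 5.1 Regret Analysis

**Theorem 4 (Regret upper bound of LW-PEK).** Suppose Assumptions 1–3 hold. In each statement below, the algorithm is given neither $V_T$ nor $L_T$.

**(a)** With $N=\infty$, for every $T\ge1$,
$$\mathbb ER_T\le C\Psi_{\rm SE}\ \ \text{(SE)},\qquad \mathbb ER_T\le C\Psi_{\rm Mat}(1)\ \ \text{(Matérn)}.$$

For (b) and (c), fix $T$ and $\delta\in(0,1/8]$. Let $\lambda=\ln(1/\delta)$, and let $N$ be the largest level with $\varepsilon_N\ge\bar\varepsilon_2(\lambda)$.

**(b)** For the Matérn kernel, $R_T\le C\Psi_{\rm Mat}(\lambda)$ with probability at least $1-\delta$.

**(c)** For the SE kernel, let $\eta\in(0,1/2)$ and $\alpha\le\eta/2$. Then $R_T\le C(\Psi_{\rm SE}+T^{1/2+\eta}\lambda^{1/2-\eta})$ with probability at least $1-\delta$.

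Here $C$ also depends on the fixed choices of $\alpha$ and $\eta$.

By Theorem 1, parts (a) and (b) are optimal up to constant factors.

**Proof Sketch.** Fix the level $r$ that one would use if the drift were known. Three observations remove the usual logarithmic losses.

First, a false alarm lowers the level only by one. A small constant false-alarm probability is therefore enough, and the tests need no confidence factor $\ln T$.

Second, the cost of the level-$m$ windows decays geometrically in $n-m$, so summing over levels costs a constant. Large changes are then detected later, but they also consume more of the variation budget, which pays for the delay.

Third, test (A2) pools the evidence of all windows of one level. No single window has to be reliable.

A potential argument combines these facts. Appendix C gives the proof.

## 6 Conclusion

We determined the minimax expected regret of non-stationary KB up to constants for SE and Matérn kernels, and attained it without knowledge of the variation. For Matérn kernels the result extends to the number of changes and to every confidence level $\delta\le1/8$. We do not know whether these two extensions hold without loss for the SE kernel.

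## A Proof of Section 3

### A.1 Proof of Theorem 1

**Construction.** Fix $\varepsilon\in(0,1]$, take the $g_i$ of Lemma 2, and let $H=\lceil D(\varepsilon)/\varepsilon^2\rceil$. Let $a\le1/C_g$ be a constant small enough that $\|a\varepsilon g_i\|_k\le B/3$. Cut $[1,T]$ into intervals of length $H$, the last one possibly shorter. On each interval, draw $i$ uniformly and independently, and set $f_t=a\varepsilon g_i$.

There are at most $\lceil T/H\rceil-1$ changes, each of size at most $\varepsilon$. If $\varepsilon=\bar\varepsilon_2(1)$, there is no change. If $\varepsilon=\min\{\bar\varepsilon_3(V_T),\bar\varepsilon_2(L_T)\}>0$, there are at most $T\varepsilon^2/D(\varepsilon)\le\min\{V_T/\varepsilon,L_T\}$ changes. The sequence is admissible in both cases.

**Expected regret.** Condition on everything before an interval of length $H'\le H$. Let $\mathbb P_i$ be the law of the interaction on this interval under $a\varepsilon g_i$, and $\mathbb P_0$ its law under the zero function. Let $X_i=\sum_tg_i(x_t)\in[0,C_gH']$. Lemma 2 gives
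$$\frac1M\sum_i\mathbb E_0X_i\le\frac{H'}4,\qquad \frac1M\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{a^2\varepsilon^2C_g^2H'}{2\rho^2M}\le Ca^2 .$$
For small $a$, Pinsker's and Jensen's inequalities give $\frac1M\sum_i\mathbb E_iX_i\le H'/2$. The expected regret on the interval is thus at least $a\varepsilon H'/2$, and $\mathbb ER_T\ge a\varepsilon T/2$. Taking the larger of the two values of $\varepsilon$ and using (1) proves both claims in expectation.

**Quantiles for the Matérn kernel.** In the construction above, $R_T\le a\varepsilon T$ always. Hence $\mathbb P(R_T\ge a\varepsilon T/4)\ge1/3>\delta$ for some admissible sequence. This gives the drift term.

For the stationary term, let $\lambda=\ln(1/\delta)$, $\varepsilon=\bar\varepsilon_2(\lambda)$ and $f=a\varepsilon g_1$. Choose $i\ne1$ such that the support of $g_i$ receives at most $T/(M-1)$ queries in expectation under $f$. Let $f'=f+2a\varepsilon g_i$. For small $a$,
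$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})\le Ca^2\lambda<\lambda/3\le\ln\tfrac1{4\delta}.$$
Let $E$ be the event that more than half of the queries lie in the support of $g_1$. The regret is at least $a\varepsilon T/2$ on $E^c$ under $f$, and on $E$ under $f'$. By the Bretagnolle–Huber inequality, $\mathbb P_f(E^c)+\mathbb P_{f'}(E)\ge\frac12e^{-\mathrm{KL}}>2\delta$. Now apply (1). ∎

### A.2 Proof of Lemma 2

In both cases $M=n^d$, where $n$ is at least a constant $n_0$ with $n_0^d\ge4C_g$.

**Matérn kernel.** Fix a smooth $h\ge0$ with maximum $1$ and support in $(0,1)^d$. Let the $g_i$ be the translates of $h(n\,\cdot)$ to the $n^d$ grid cubes. Then
$$\|g_i\|_k^2\le C\int|\hat g_i(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega\le Cn^{2\nu}.$$
Take $n=\max\{n_0,\lceil\varepsilon^{-1/\nu}\rceil\}$.

**SE kernel.** Let $t_1,\dots,t_n$ be the zeros of the Chebyshev polynomial $\mathsf T_n$. The Hermite–Fejér polynomials
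$$(1-tt_i)\left(\frac{\mathsf T_n(t)}{n(t-t_i)}\right)^2$$
have degree less than $2n$, are non-negative on $[-1,1]$, equal $1$ at $t_i$, and sum to $1$ (Fejér, 1916). Substitute $t=2x-1$ and take $d$-fold tensor products, to obtain polynomials $h_1,\dots,h_M$. Put
$$C_g=e^{d/(2\ell^2)},\qquad g_i(x)=C_ge^{-|x|^2/(2\ell^2)}h_i(x).$$
Only the norm bound remains to be checked.

A polynomial bounded by $1$ on $[0,1]$ has coefficients of size at most $2$ in the basis $\mathsf T_j(2x-1)$. The absolute monomial coefficients of $\mathsf T_j(2x-1)$ sum to $\mathsf T_j(3)\le6^j$. So those of $h_i$ sum to at most $36^{nd}$.

Expanding $e^{x\cdot x'/\ell^2}$ in the kernel shows that $\|e^{-|x|^2/(2\ell^2)}x^{\mathbf j}\|_k\le\ell^{|\mathbf j|}\sqrt{\mathbf j!}$ for each multi-index $\mathbf j$. Hence $\|g_i\|_k\le(Cn)^{nd}$. This is at most $C/\varepsilon$ for $n=\max\{n_0,\lfloor c\Lambda(1/\varepsilon)\rfloor\}$ with $c$ small. ∎

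## B Proof of Section 4

### B.1 Auxiliary Lemmas

**Lemma 5 (Approximation).** For each $\eta\in(0,1]$, there are a partition of $[0,1]^d$ into $M$ cells and a map $P:[0,1]^d\to\mathcal H$ with $\sup_x\|\phi(x)-P(x)\|\le\eta$. On each cell, $P$ is a polynomial of degree at most $n$, where $n\ge1$ and $M(n+1)^d\le CD(\eta)$.

*Proof.* We use $|e^{it}-\sum_{j\le n}(it)^j/j!|\le|t|^{n+1}/(n+1)!$.

For the SE kernel, take one cell and the Taylor polynomial of $e^{i\omega\cdot x}$ at $x=0$. Gaussian moments bound the squared error by $(2d/\ell^2)^{n+1}/(n+1)!$. This is at most $\eta^2$ for $n=\lceil C\Lambda(1/\eta)\rceil$.

For the Matérn kernel, take $n=\lceil\nu\rceil$ and cubes of side $h$. On the cube with corner $x_0$, let
$$P(x)(\omega)=\mathbf 1\{|\omega|\le1/h\}\,e^{i\omega\cdot x_0}\sum_{j\le n}\frac{(i\omega\cdot(x-x_0))^j}{j!}.$$
The squared error is at most $C\int\min\{(h|\omega|)^{2n+2},1\}|\omega|^{-2\nu-d}d\omega\le Ch^{2\nu}$. Choose $1/h=\lceil C\eta^{-1/\nu}\rceil$. ∎

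**Lemma 6 (Packing).** Let $S$ be any multiset and $0<u\le s\le1$. A subset of $\{x:\sigma_S(x)\le s\}$ that is $u$-separated in $d_S$ has at most $CD(u)(s/u)^{2d}$ points.

*Proof.* We use the following classical consequence of Lelong's monotonicity formula (Chirka, 1989, Chapter 3). Let $Z$ be a complex affine algebraic variety of pure dimension $d$, in any ambient dimension, and let $\varpi$ be the volume of the unit ball of $\mathbb R^{2d}$. The $2d$-dimensional volume of $Z$ inside a ball of radius $R$ is at most $\deg(Z)\varpi R^{2d}$. It is at least $\varpi R^{2d}$ if the centre lies on $Z$.

Apply Lemma 5 with $\eta=u/4$, and fix a cell. On it, $F=\Sigma_S^{-1/2}P$ is a polynomial map into a finite-dimensional Euclidean space. Since $\Sigma_S^{-1/2}$ is a contraction, the given points $x_1,\dots,x_J$ in this cell satisfy
$$\|F(x_i)\|\le s+u/4,\qquad \|F(x_i)-F(x_j)\|\ge u/2\quad(i\neq j).$$

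Complexify $F$, and let $Z=\{(tz,F(z)):z\in\mathbb C^d\}$ with $t>0$. This variety has dimension $d$. Intersecting it with a generic affine subspace of codimension $d$ gives $d$ equations of degree at most $n$ in $z$. So $\deg Z\le n^d$ by Bézout's theorem.

The open balls of radius $u/4$ around the points $(tx_i,F(x_i))$ are disjoint. For small $t$ they lie in the ball of radius $2s$ around the origin. Comparing volumes gives $J\le n^d(8s/u)^{2d}$. Sum over the cells. ∎

**Lemma 7 (Design).** For finite non-empty $A$ and $s\in(0,1)$, Design$(A,s)$ stops after at most $3|A|^2/s^4$ moves. Its output is non-empty and satisfies $\sigma_S\le s$ on $A$. Every multiplicity in $S$ is at most $4/s^2$, and $|S|\le CD(s)/s^2$.

*Proof.* Adding $x$ multiplies $\det\Sigma_S$ by $1+\sigma_S^2(x)$, and removing $x$ multiplies it by $1-\sigma_S^2(x)$. Each move therefore raises $\ln\det\Sigma_S-s^2|S|/2$ by at least $s^2/6$. This quantity starts at $0$ and is at most $|A|\ln(1+|S|)-s^2|S|/2\le|A|^2/(2s^2)$. This bounds the number of moves.

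At termination, $\sigma_S\le s$ on $A$ and $\sigma_S\ge s/2$ on $S$. Since $\sigma_\emptyset=1$, $S$ is non-empty. A point of multiplicity $j$ has $\sigma_S^2\le1/j$, so $j\le4/s^2$.

Let $E$ be the span of the coefficients of $P$ in Lemma 5 with $\eta=s/4$. The operator $I-\Sigma_S^{-1}$ is dominated by both $I$ and $\Sigma_S-I$. Splitting its trace over $E$ and $E^\perp$ gives
$$\frac{|S|s^2}4\le\sum_{x\in S}\sigma_S^2(x)=\operatorname{tr}(I-\Sigma_S^{-1})\le\dim E+\frac{|S|s^2}{16}.$$
Finally, $\dim E\le CD(s)$. ∎

**Lemma 8 (Estimation).** Run Estimate$(S)$ on a fixed set of steps. Let $\bar f$ be the average reward function on these steps, and let $\mathrm{err}=\mu-\bar f$. If $\sigma_S(x)\le s$, then for all $z\ge0$,
$$\mathbb E(|\mathrm{err}(x)|-zs)_+\le Cse^{-cz^2}.$$
Moreover, $\mathbb E|\mathrm{err}(x)-\mathrm{err}(x')|\le Cd_S(x,x')$ for all $x,x'$.

*Proof.* Let $w$ be $\phi(x)$ or $\phi(x)-\phi(x')$. Write $\bar f=\langle\bar w,\phi(\cdot)\rangle$ with $\|\bar w\|\le1$. Let $\pi(i)$ be the step at which $x_i\in S$ is queried, and let $a_i=\langle w,\Sigma_S^{-1}\phi(x_i)\rangle$. The error in question equals
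$$-\langle w,\Sigma_S^{-1}\bar w\rangle+\sum_ia_i\big(f_{\pi(i)}(x_i)-\bar f(x_i)\big)+\sum_ia_i\xi_{\pi(i)} .$$
The first term has size at most $\|w\|_S$, and $\sum_ia_i^2\le\|w\|_S^2$.

The second term has mean zero. Order the indices so that $|a_1|\ge|a_2|\ge\cdots$, and reveal $\pi(1),\pi(2),\dots$ in turn. Two possible values of $\pi(i)$ can be coupled by a transposition that alters only term $i$ and one later term. The $i$-th martingale increment thus lies in an interval of length $4|a_i|$. By Hoeffding's lemma, the second term is sub-Gaussian with variance proxy $4\|w\|_S^2$.

Given $\pi$, the third term is sub-Gaussian with variance proxy $\|w\|_S^2$. So the error exceeds $(1+z)\|w\|_S$ in absolute value with probability at most $2e^{-z^2/10}$. Integrating this tail proves both claims. ∎

For the rest of this appendix, number the steps given to PEK($m$) as $1,2,\dots$. If there are fewer than $H_m$, append steps that repeat the last function; this can only increase the regret. Let $W\le V(I)$ be the variation of this sequence, and put $\mathrm{gap}(x)=v_1-f_1(x)$. Every average of the $f_t$ is within $W$ of $f_1$. The regret at step $t$ is at most $\mathrm{gap}(x_t)+2W$.

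**Lemma 9 (Knockout).** Let $|A|\le K$ and $s\le1$. Knockout$(A,s)$ uses at most $16K/s^2$ steps. Conditionally on the past, its output $z$ and its queries $x_t$ satisfy
$$\mathbb E\,\mathrm{gap}(z)\le\min_A\mathrm{gap}+C(s+W),\qquad \mathbb E\sum_t\mathrm{gap}(x_t)\le\frac C{s^2}\Big(\sum_{x\in A}\mathrm{gap}(x)+K(s+W)\Big).$$

*Proof.* Stage $i$ uses at most $4K(3/4)^i/s^2$ steps, which gives the first claim.

Fix a leaf $z^0$ of the bracket, and let $z^i$ be the entry at height $i$ above it. Let $F_i$ be the reward function at the first step of stage $i$; for the root, use the last step of the final stage. Let $W_i$ be the variation between the steps that define $F_i$ and $F_{i+1}$. Let $\zeta_i$ be the sum of the absolute mean noises of $z^i$ and its opponent in stage $i$. Then
$$F_{i+1}(z^{i+1})\ge F_i(z^i)-3W_i-\zeta_i,\qquad \mathbb E\zeta_i\le2s(2/3)^{i/2},\qquad \textstyle\sum_iW_i\le W.$$
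Hence $\mathbb E\,\mathrm{gap}(z^i)\le\mathrm{gap}(z^0)+C(s+W)$ for every $i$. Choosing the best leaf gives the second claim.

Averaging over the leaves below each node shows that the entries of stage $i$ have expected total gap at most $C2^{-i}(\sum_A\mathrm{gap}+K(s+W))$. Multiply by $2(3/2)^i/s^2$ and sum over $i$. ∎

### B.2 Proof of Theorem 3

The case $m=0$ is trivial, so let $m\ge1$. Lemma 8 is applied conditionally on the history before each call of Estimate.

**Number of candidates.** Lemma 6 with $S=\emptyset$ gives $|A_{m-1}|\le CK16^{dm}\le CKG^m$. It also shows that phase $j$ has at most $C\kappa^jK8^{2dj}\le CKG^j$ clusters. Thus $|A_{j-1}|\le|A_j|/(2G)+CKG^j$, and by induction $|A_j|\le2CKG^{j+1}$.

For either estimate in phase $j$, let $o(x)=(|\mathrm{err}(x)|-\Delta_j)_+$. Let $\mathrm{osc}(x)$ be the maximum of $|\mathrm{err}(x')-\mathrm{err}(x)|$ over $x'$ in the group of $x$. We have $\Delta_j/s_j=2^j$, and each group has at most $2G$ points and diameter at most $2u_j$. Since $e^{-c4^j}$ decays faster than any geometric sequence, Lemma 8 gives, for $x\in A_j$,
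$$\mathbb E|\mathrm{err}(x)|\le Cs_j,\qquad \mathbb E[o(x)+\mathrm{osc}(x)]\le C2^{-j}\varepsilon,\qquad \mathbb E\sum_{x\in A_j}o(x)\le CK\varepsilon.\tag{3}$$

**A good point survives.** Let $\bar f_j$ be the average function in step 4 of phase $j$, and let $x^\circ$ maximize it over $A_j$. Both $x^\circ$ and $z_j$ are determined before step 4. The winner of the group of any point $x$ has $\bar f_j$-value at least $\bar f_j(x)-\mathrm{osc}(x)$.

The winner of the group of $z_j$ is always retained. If the winner of the group of $x^\circ$ is not retained, then $\mu'(x^\circ)<\mu'(z_j)-2\Delta_j$, and so $\bar f_j(x^\circ)-\bar f_j(z_j)\le o(x^\circ)+o(z_j)$. In all cases,
$$0\le\max_{A_j}\bar f_j-\max_{A_{j-1}}\bar f_j\le\mathrm{osc}(x^\circ)+\mathrm{osc}(z_j)+o(x^\circ)+o(z_j).$$
By (3), the expectations of these losses sum to at most $C\varepsilon$. Also $\sum_j\|\bar f_j-\bar f_{j-1}\|_\infty\le2W$ and $\min_{A_{m-1}}\mathrm{gap}\le\varepsilon$. Telescoping gives
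$$\mathbb E\min_{A_j}\mathrm{gap}\le C(\varepsilon+W)\quad\text{for all }j.\tag{4}$$

**The reference point is good.** Now let $x^\circ$ minimize the gap over $A_j$, and consider the estimate in step 1. If $x^\circ\notin A'$, then $|A'|=K$. Hence some $x\in A'$ has $o(x)\le K^{-1}\sum_{A_j}o$ and $\mu(x)\ge\mu(x^\circ)$. In all cases,
$$\min_{A'}\mathrm{gap}\le\mathrm{gap}(x^\circ)+2W+|\mathrm{err}(x^\circ)|+\Delta_j+K^{-1}\sum_{A_j}o .$$
By (3), (4) and Lemma 9,
$$\mathbb E\,\mathrm{gap}(z_j)\le C(\Delta_j+W).\tag{5}$$

**Regret of a phase.** Let $\Gamma_j$ be the largest total gap of a subset of $A_j$ with at most $K$ points. With the errors of step 4, every $x\in A_{j-1}$ satisfies
$$\mathrm{gap}(x)\le\mathrm{gap}(z_j)+2W+3\Delta_j+|\mathrm{err}(z_j)|+o(x).$$
So (3) and (5) give $\mathbb E\Gamma_j\le CK(\Delta_j+W)$ for $j<m-1$. The same holds for $j=m-1$, because $\Delta_{m-1}\ge1/4$.

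By Lemma 7, the $K$ points of $A_j$ with the largest gaps contribute at most $4\Gamma_j/s_j^2$ to the total gap of $S$. Every other point has gap at most $\Gamma_j/K$, and $|S|\le CK/s_j^2$. Together with Lemma 9, this bounds the expected total gap of the queries in phase $j$ by
$$CK(\Delta_j+W)/s_j^2=CK\varepsilon^{-2}(2^{-j}\varepsilon+16^{-j}W).$$
The sum over $j$ is at most $CH_m(\varepsilon+W)$. By (5), so is the expected total gap incurred by playing $z_0$ afterwards. Adding $2WH_m$ completes the proof. ∎

## C Proof of Section 5

### C.1 Analysis of One Block

Fix $T$, and set $f_t=f_T$ for $t>T$. This does not affect $R_T$, and lets us complete the block that contains step $T$. Fix a comparison level $r\le N$. We may assume $N<\infty$, since up to time $T$ the cap $\infty$ acts like the cap $\max\{T,r\}$.

Condition on the history before a block with state $(n,g)$, and number its steps from $1$. Let $\tau\le H_n$ be its last step. For the analysis only, continue the block after an alarm up to step $H_n$, using independent copies of the noise, and add this continuation to the history. The *continued block* has the law of a block in which alarms are ignored.

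**Lemma 10.** There is a constant $C_1\ge1$, depending only on $C_0$ and $\alpha$, with the following property. Given the history before a level-$m$ window $I$, and given that $I$ is active, the expected regret on $I$ in the continued block is at most $C_1H_m(\varepsilon_m+V(I))$.

*Proof.* Longer windows receive no step of $I$. Given which subwindows are active, each copy of PEK runs on a fixed set of steps. By Theorem 3, the expected regret is at most
$$C_0H_m(\varepsilon_m+V(I))+C_0\sum_{m'<m}p_{n-m'}\big(H_m\varepsilon_{m'}+H_{m'}V(I)\big).$$
Now use $p_{n-m'}\varepsilon_{m'}=4^{-\beta(n-m')}\varepsilon_n$ and $\sum_{m'<m}H_{m'}\le H_m$. ∎

Let $M_q\ge1$ bound the $2q$-th absolute moment of every $1$-sub-Gaussian variable. Set
$$C_2=6Q(C_1+1)+1,\qquad \theta=\max\{8C_1+16,\ 2M_q,\ (16C_2)^{1/\alpha}\}.\tag{6}$$

**Notation.** Let $U=\theta4^N$ for the SE kernel and $U=\theta$ for the Matérn kernel. The function $\psi(u)=\min\{u,U\}^\alpha$ is subadditive. Define the target error, the variation and the truncated variation of the block by
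$$e=|v_1-g|,\qquad W=V([1,\tau+1]),\qquad W^\circ=\sum_{t\le\tau}\min\{\|f_{t+1}-f_t\|_\infty,\varepsilon_r\}.$$
Define its potential and its charge by
$$\Phi=b_n\psi(e/\varepsilon_n),\qquad a=\varepsilon_rH_n+H_rW^\circ+b_n\psi(W/\varepsilon_n)^2\,\mathbf 1\{W>\varepsilon_n\}.$$
Then $b_n\mathbf 1\{W>\varepsilon_n\}\le a$. Both $b_n\psi(W/\varepsilon_n)$ and $b_n\psi(W/\varepsilon_n)^2$ are at most $b_n+a$.

Call a random variable $Z$ *$M$-negligible* if $\mathbb E\exp(Z/M)\le1$. We use three facts.

- **(N1)** Such a $Z$ has $\mathbb EZ\le0$, and is $M'$-negligible for all $M'\ge M$. A sum of $M_i$-negligible variables is $(\sum_iM_i)$-negligible, whatever their dependence. These follow from Jensen's inequality.
- **(N2)** If $X,Y\in[0,M]$ and $\mathbb EX\le\mathbb EY$, then $X-2Y$ is $5M$-negligible. Indeed, $z=(X-2Y)/(5M)$ satisfies $\exp(z)\le1+z+z^2$ and $z^2\le(X+4Y)/(25M)$.
- **(N3)** If each term of a finite adapted sequence is $M$-negligible given the past, then the sum is $M$-negligible.

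Let $\Xi_t=\sum_{s\le t}\xi_s$ for $0\le t\le H_n$. Doob's $L^2$ inequality and $b_n\ge\sqrt{H_n}$ give $\mathbb E\max_t\exp(\pm\Xi_t/b_n)\le4\exp(1/2)\le\exp(2)$. Hence, for either sign,
$$\max_t(\pm\Xi_t)-2b_n\ \text{ is $b_n$-negligible.}\tag{7}$$

**Lemma 11 (False alarms).** If $e\le\theta\varepsilon_n$, then $\mathbb P(\text{alarm and }W\le\varepsilon_n)\le1/4$.

*Proof.* Let $t_0\le H_n$ be the last step with $V([1,t_0])\le\varepsilon_n$. Replace $f_t$ by $f_{t_0}$ for $t>t_0$. On the event in question $\tau\le t_0$, so the alarm also occurs for the modified sequence. It suffices to bound the probability of an alarm for that sequence. It has variation at most $\varepsilon_n$ and satisfies $|v_t-g|\le2\theta\varepsilon_n$.

For (A1) to occur, the regret of the continued block plus $\max_t(-\Xi_t)$ must exceed $\theta b_n$. By Lemma 10, (7) and Markov's inequality, this has probability at most $(2C_1+2)/\theta$.

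For (A2), the score of a level-$m$ window is at most $|\zeta_I|^q$, where $\zeta_I$ is its mean noise divided by $\varepsilon_m$. By (2), $\zeta_I$ is $1$-sub-Gaussian. The variables $\mathbf 1\{I\text{ active}\}|\zeta_I|^q$ of one level are independent, and their sum has mean and variance at most $M_qJ_m$. By Chebyshev's inequality, the sum exceeds $\theta J_m$ with probability at most $2/(\theta J_m)$.

Since $J_m\ge2^{n-m}$, the total probability is at most $(2C_1+4)/\theta\le1/4$. ∎

In the next two lemmas, $Z_1,Z_2,Z_3$ denote $Cb_nU^{2\alpha}$-negligible variables.

**Lemma 12 (Regret of a block).** The regret on $[1,\tau]$ is at most $C(b_n+\Phi+a)+Z_1$.

*Proof.* For $n=0$ the regret is at most $2b_0$. Let $n\ge1$. Since (A1) did not occur before step $\tau$,
$$\sum_{t\le\tau}(g-f_t(x_t))\le2+3\theta b_n+\max_t\Xi_t .$$
By (7), this has the required form. It remains to bound $\sum_{t\le\tau}(v_t-g)_+$.

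Let $r'=\min\{r,n\}$. For $0\le h<r'$, let $\mathcal T_h=\{t\le\tau:v_t-g\ge3\theta\varepsilon_h\}$. Since $v_t-g\le2$,
$$\sum_{t\le\tau}(v_t-g)_+\le12\theta\varepsilon_{r'}H_n+12\theta\sum_{h<r'}\varepsilon_h|\mathcal T_h|,\tag{8}$$
and $\varepsilon_{r'}H_n\le b_n+a$.

Fix $h$, and put
$$m=h+\lfloor\beta(r'-h)\rfloor<n,\qquad p=p_{n-m},\qquad \chi_h=\mathbf 1\{e+W\ge\varepsilon_h\}.$$
Call a level-$m$ window $I$ *good* if $V(I)\le\varepsilon_h$ and $v_t-g\ge3\theta\varepsilon_h$ for some $t\in I$. This property is not random. If $\mathcal T_h\ne\emptyset$, or if a good window starts by step $\tau$, then $\chi_h=1$.

*Windows that meet $\mathcal T_h$ and are not good.* Each has variation above $\varepsilon_h\ge\varepsilon_r$, and hence truncated variation at least $\varepsilon_r$. At most one of them extends beyond $\tau$. So there are at most $W^\circ/\varepsilon_r+\chi_h$ of them.

*Good windows.* Throughout a good window, $v_t-g\ge(3\theta-1)\varepsilon_h$. If the window is active, then by Lemma 10 its mean regret plus its absolute mean noise has conditional expectation at most $(2C_1+1)\varepsilon_h$. With conditional probability at least $1/2$, therefore,
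$$Y_I-g\ge(3\theta-4C_1-3)\varepsilon_h\ge(2\theta+1)\varepsilon_h .$$
Call a good window of the continued block a *hit* if it is active and $Y_I-g\ge(2\theta+1)\varepsilon_h$. Given the history before it, each good window is a hit with probability at least $p/2$. A hit has score at least $4^{q(m-h)}$.

Let $n_{\rm good}$ and $n_{\rm hit}$ count the good windows and the hits that start by step $\tau$. Whether a window starts by step $\tau$ is determined by the history before it. So (N2) and (N3) show that $\frac p2n_{\rm good}-2n_{\rm hit}$ is $5$-negligible. All but at most one of the counted hits end before step $\tau$, when (A2) has not yet occurred. Hence
$$n_{\rm hit}\le\chi_h+\theta J_m4^{-q(m-h)}.$$

Put $w_h=\varepsilon_hH_m/p$. The two counts together give
$$\varepsilon_h|\mathcal T_h|\le\varepsilon_hH_m\frac{W^\circ}{\varepsilon_r}+4\theta H_n\varepsilon_h4^{-q(m-h)}+5w_h\chi_h+Z^{(h)},\tag{9}$$
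where $Z^{(h)}$ is $10w_h$-negligible.

*Summation over $h$.* By (2) and $q\beta=2$,
$$\varepsilon_hH_m=4^{m-h}b_m\le4^{-(1-2\beta)(r'-h)}b_r,\qquad \varepsilon_h4^{-q(m-h)}\le4^q4^{-(r'-h)}\varepsilon_{r'} .$$
The first two terms of (9) thus sum to at most $C(H_rW^\circ+\varepsilon_{r'}H_n)\le C(b_n+a)$.

For the last two terms, write $w_h=4^{m-h}4^{(1+\beta)(n-m)}b_m$.

- For the SE kernel, (2) gives $w_h\le4^{2\beta(n-h)}b_n=(\varepsilon_h/\varepsilon_n)^\alpha b_n$. Since $\varepsilon_h/\varepsilon_n\le U$, we get $\sum_hw_h\le Cb_nU^\alpha$ and
$$\sum_hw_h\chi_h\le Cb_n\psi((e+W)/\varepsilon_n)\le C(\Phi+b_n+a).$$
- For the Matérn kernel, $4\beta\le d/\nu$ gives $b_m\le C4^{-(1+4\beta)(n-m)}b_n$. Since $m-h\le\beta(n-h)$ and $n-m\ge(n-h)/2$, we get $w_h\le C4^{-\beta(n-h)/2}b_n$. Hence $\sum_hw_h\le Cb_n$.

Insert these bounds into (8) and apply (N1). ∎

**Lemma 13 (One step of the walk).** Let $n'$ and $\Phi'$ be the level and the potential of the next block. Then
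$$\Phi'\le\Phi/4+C_2(b_n+a)+Z_2,\tag{10}$$
$$b_n\le b_{\min\{n',r\}}-b_{\min\{n,r\}}+4\theta^{-\alpha}\Phi+4a+Z_3.\tag{11}$$

*Proof of (10).* After an alarm, the new target error is at most $e+W$, and $b_{n-1}\le b_n/4$. So $\Phi'\le\Phi/4+b_n+a$.

Let $E$ be the event of no alarm, and let $\pi=\mathbb P(E)$. On $E$ we have $W=u\varepsilon_n$, where $u=V([1,H_n+1])/\varepsilon_n$ is not random. Let $e'$ be the distance between $v_{H_n+1}$ and the mean observation of the continued block. Clipping does not increase this distance, so on $E$ we have $\Phi'\le Qb_n\psi(e'/\varepsilon_n)$. Lemma 10 gives $\mathbb Ee'\le(C_1+1)(1+u)\varepsilon_n$.

Put
$$X=\mathbf 1_E\,\psi(e'/\varepsilon_n),\qquad Y=(C_1+1)\big(2+\psi(W/\varepsilon_n)^2\big).$$
If $u\ge U$, then $\mathbb EX\le\pi U^\alpha\le\mathbb EY$. If $u<U$, then Hölder's inequality and $\alpha\le1/2$ give
$$\mathbb EX\le(C_1+1)\pi^{1-\alpha}(1+u^\alpha)\le(C_1+1)(2+\pi u^{2\alpha})\le\mathbb EY .$$
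By (N2), $Z_2=Qb_n(X-2Y)$ is $Cb_nU^{2\alpha}$-negligible. Finally,
$$\Phi'\mathbf 1_E\le2Qb_nY+Z_2\le6Q(C_1+1)(b_n+a)+Z_2 .$$
Adding the bound for the alarm case proves (10).

*Proof of (11).* If $n\ge r$, then $b_r\le b_n\le a$, and (11) holds with $Z_3=0$.

If $n<r$, then $b_{n'}-b_n\ge b_n(3-4\cdot\mathbf 1\{\text{alarm}\})$. Let $F$ be the indicator of an alarm with $e\le\theta\varepsilon_n$ and $W\le\varepsilon_n$. Since $U\ge\theta$,
$$b_n\mathbf 1\{\text{alarm}\}\le b_nF+\theta^{-\alpha}\Phi+a .$$
Thus (11) holds with $Z_3=4b_n(F-1/2)$. By Lemma 11 and (N2), this variable is $20b_n$-negligible. ∎

### C.2 Proof of Theorem 4

All sums below run over the blocks that start by step $T$.

**Combining the blocks.** The first block has $\Phi\le b_0$. Summing (10) and (11) gives
$$\tfrac34\sum\Phi\le b_0+C_2\sum(b_n+a)+\sum Z_2,\qquad \sum b_n\le b_r+4\theta^{-\alpha}\sum\Phi+4\sum a+\sum Z_3 .$$
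By (6), $4C_2\theta^{-\alpha}\le1/4$. Substituting the second inequality into the first therefore bounds $\sum\Phi$, and then $\sum b_n$. With Lemma 12, we obtain
$$R_T\le C\Big(b_r+\sum a\Big)+Z.\tag{12}$$
Here $Z$ is the sum over the blocks of a fixed positive combination of $Z_1,Z_2,Z_3$. Whether a block starts by step $T$ is determined by the earlier history. By (N1) and (N3), $Z$ is $Cb_NU^{2\alpha}$-negligible.

**Total charge.** Apart from the last block, the blocks without an alarm have total length at most $T$. Among the blocks before the last, the number of moves from level $n-1$ to level $n$ equals the number of alarms at level $n$, plus one if the last block has level at least $n$. Since $H_n\le QH_{n-1}$,
$$\sum H_n\le(1+Q)T+H_0 .$$
Also $\sum W\le V_T$ and $\sum W^\circ\le\min\{V_T,L_T\varepsilon_r\}$. It remains to bound the last term of $a$, so suppose $W>\varepsilon_n$.

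For the SE kernel, this term is at most $b_n(W/\varepsilon_n)^{2\alpha}$. If $n<r$, that is at most $H_rW$. If $n\ge r$, the weighted AM–GM inequality gives
$$\varepsilon_rH_n+H_rW\ge(\varepsilon_rH_n)^{1-2\alpha}(H_rW)^{2\alpha}\ge b_n(W/\varepsilon_n)^{2\alpha}\big(4^{1-2\alpha}Q^{-2\alpha}\big)^{n-r}.$$
The last factor is at least $1$ by the choice of $\alpha$.

For the Matérn kernel, the term is at most $\theta b_n$. If $n\ge r$, then $b_n\le\varepsilon_rH_n$. If $n<r$, then $W^\circ\ge\varepsilon_r$, and so $b_n\le H_rW^\circ$.

For both kernels, (12) now becomes
$$R_T\le C\big(\varepsilon_rT+b_r+H_r\min\{V_T,L_T\varepsilon_r\}\big)+Z.\tag{13}$$

**Choice of $r$.** Take $\lambda=1$ in part (a), and write $\varepsilon^*=\varepsilon^*(\lambda)$. If $\varepsilon^*=1$, all claims follow from $R_T\le2T$.

Otherwise choose $r$ with $\varepsilon_r\in[\varepsilon^*,4\varepsilon^*)$. Then $r\le N$. The definition of $\varepsilon^*$ gives
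$$D(\varepsilon^*)\max\big\{\lambda,\min\{V_T/\varepsilon^*,L_T\}\big\}\le(\varepsilon^*)^2T .$$
With (2) and (13), it follows that $R_T\le C\varepsilon^*T+Z$. Since $\mathbb EZ\le0$, (1) proves part (a).

By Markov's inequality, $Z\le C\lambda b_NU^{2\alpha}$ with probability at least $1-\delta$. The choice of $N$ gives $\lambda b_N\le CT\bar\varepsilon_2(\lambda)$. For the Matérn kernel $U$ is a constant, so (1) proves part (b).

For the SE kernel, $U\le\theta/\bar\varepsilon_2(\lambda)$. Hence $R_T\le C\big(\Psi_{\rm SE}+T\bar\varepsilon_2(\lambda)^{1-2\alpha}\big)$ with probability at least $1-\delta$. Here $\lambda<T$ and $\bar\varepsilon_2(\lambda)\le C(\lambda/T)^{(1-\eta)/2}$. Since $2\alpha\le\eta$, part (c) follows. ∎
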